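# Causal Inference from Memory: Estimating Steerability under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for estimating the steerability of consumption without randomization require a Markovian consumer whose state is fully observed. We remove both requirements. The consumer may have hidden state, actions may have lasting effects, and the platform may act on private signals by an unknown rule. For linear responses and consumers who forget at a geometric rate, we characterize exactly which platforms make steerability identifiable. Finitely many slow time scales in the platform's actions never suffice, although they shrink the identified set by an explicit factor. A continuum of slow time scales identifies the whole causal response, and a one-dimensional projected update can already produce one. The minimax rate is then $n^{-\omega/2+o(1)}$, where $\omega$ is a hitting probability for planar Brownian motion, and a linear program attains it. When the platform's inputs are logged, analogous results hold for nonlinear consumers, with Lyapunov exponents in place of time scales.

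## 1 Introduction

Did a recommendation cause a binge, or did the platform see the binge coming? Can an auditor tell the difference without seeing what the platform saw? How much data would it take? These questions arise whenever someone outside a firm tries to measure its power over its users (Hardt et al., 2022).

Cheng, Hardt and Mendler-Dünner (2023) call the effect of a platform action on the next period's consumption the *steerability of consumption*. They show that a deterministic platform can reveal it, because consumption shocks propagate into later actions. Their argument needs the auditor to observe every confounder, and it needs the distant past to matter only through the latest state. An outside auditor can rarely rely on either. Tastes are hidden, habits build over time, and platforms hold private data. Adjusting for a longer history does not reach hidden variables, and it erodes overlap (D'Amour et al., 2021), as their experiments illustrate.

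We use a different resource: a platform can remember longer than its users. Suppose the consumer's own dynamics forget an event after a few weeks, while the platform's actions carry traces of it for months. Any trace that remains in consumption must then have passed through the platform. One might expect this to reveal only a long-run effect. We show that it can reveal the immediate effect too, even though the immediate relation between action and consumption is arbitrarily confounded.

**Contributions.** Theorem 1 gives the exact identified set under hidden confounding, and a necessary and sufficient condition for identifiability. Theorem 2, our main result, determines the minimax exponent for platforms with a continuum of time scales. The interval that attains it is valid for every platform and uses no knowledge of the platform's algorithm. Theorems 3 and 4 treat nonlinear consumers with unbounded memory. The first computes how much the platforms of Cheng et al. still reveal once the Markov assumption is dropped. The second shows when accurate prediction forces accurate causal effects.

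### 1.1 Background

Mendler-Dünner et al. (2022) identify the effects of deterministic predictions from mismatches between the predictor and the outcome mechanism. Control theory has a related principle: a linear plant of known finite order can be identified in closed loop under a controller of high enough order (Gustavsson et al., 1977; Gevers et al., 2009). Our consumers have no finite order, and the controller's inputs may be hidden.

Lagged variables are old instruments, and persistent confounders invalidate them (Bellemare et al., 2017). Luo (2026) discusses the resulting tradeoff between bias and instrument strength. Other approaches to confounded time series use an external instrument (Thams et al., 2022), a finite hidden autoregression (Geiger et al., 2015), or a spectrally sparse confounder (Schur and Peters, 2024).

The closest idea is stationary fractional cointegration (Robinson, 1994). There, a regressor with longer memory than the error identifies the long-run coefficient despite endogeneity. We recover the individual lag coefficients, and we do not need long memory in that sense. We are not aware of earlier work that gives our criterion or our rate.

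Several tools are borrowed. Theorem 1 rests on Nevanlinna's description of quotients of bounded analytic functions (Duren, 1970), used in the spirit of Douglas et al. (1970). Reducing estimation to a modulus of continuity follows Donoho (1994) and Armstrong and Kolesár (2021). Fractional exponents are familiar from noisy analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). Our lower bound adapts orthogonality arguments from rational approximation (Stahl and Totik, 1992). Our volume formulas are Riccati determinant identities, related to data-rate theorems and to filtering with random coefficients (Nair and Evans, 2004; Bougerol, 1993).

## 2 Model

Fix a forgetting rate $\rho\in(0,1)$. Put $R=1/\rho$, $\mathbb D_R=\{|z|<R\}$ and $\mathbb T=\{|z|=1\}$. We identify a sequence $c=(c_k)_{k\ge0}$ with the series $c(z)=\sum_k c_kz^k$, so products of sequences are convolutions. The sequence *fades* if
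$$\|c\|_\rho^2:=\sum_{k\ge0}\rho^{-2k}\|c_k\|^2<\infty .$$
Random variables carry the $L^2$ norm.

The auditor logs a consumption measure $x_t\in\mathbb R$ and an action $u_t\in\mathbb R^p$. The logged process is stationary, centered and square integrable, and $\mathcal F_t=\sigma(x_s,u_s:s\le t)$. Consumption obeys the structural equation
$$x_{t+1}=\sum_{j\ge0}\beta_j u_{t-j}+v_{t+1}.\tag{1}$$
The row vectors $\beta_j$ form the *response*. The *baseline* $v$ is the part of consumption that interventions on actions leave unchanged. The steerability of consumption is $\mathcal S(u,u')=\beta_0(u'-u)$.

We write no equation for the platform. Its actions may depend on past consumption and on any hidden variables that drive $v$.

**Assumption 1 (Fading consumer).** The sequences $\beta$ and $(\mathbb E[v_{k+1}\mid\mathcal F_0])_{k\ge0}$ both fade.

A response $\beta'$ is *compatible* with the logs if $\beta'$ and the residual $v'_{t+1}=x_{t+1}-\sum_j\beta'_ju_{t-j}$ satisfy Assumption 1. Every compatible response is a possible causal explanation: treat $(v'_t,u_t)$ as a hidden exogenous state, and let the platform copy its second coordinate. Steerability is *identifiable* if all compatible responses share the same $\beta'_0$.

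### 2.1 Running example

A viewer has a hidden taste vector $y_t$ of unknown dimension, with
$$y_{t+1}=Ay_t+Bu_t+\xi_{t+1}$$
and independent, identically distributed, centered shocks. The auditor sees only the recommendation intensity $u_t$ and the watch time $x_t=c^\top y_t$. The platform computes $u_t$ from $y_t,y_{t-1},\dots$ by any rule that yields a stationary, square-integrable loop driven by past shocks. If $A$ has spectral radius below $\rho$, then (1) and Assumption 1 hold with $\beta_j=c^\top A^jB$. The auditor cannot adjust for the taste history, and overlap would fail if they could.

**Plausibility of modeling assumptions.** Assumption 1 says that effects wear off and that the baseline cannot be forecast far ahead. It does not make any lag a valid instrument. It is still a substantive assumption, since it excludes confounders that persist as long as the platform's memory. Permanent additive user traits can be removed by differencing. Equation (1) is linear in $u_t$, whose coordinates may be nonlinear features of the action. Section 5 drops linearity when the platform's inputs are logged.

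## 3 Identifiability from platform memory

### 3.1 Key definitions

**Definition 1 (Memory function).** The platform's memory function is the $L^2$-valued series
$$\Psi(z)=\sum_{k\ge0}\mathbb E[u_k\mid\mathcal F_0]\,z^k,\qquad |z|<1.$$

It is determined by the law of the logs. A component of the action forecast that decays like $\lambda^k$ produces a pole at $1/\lambda$. That pole lies in $\mathbb D_R$ exactly when the component outlasts the consumer.

**Definition 2 (Bounded type).** A series $\Psi$ has bounded type if it extends meromorphically to $\mathbb D_R$, its poles $z_i$ satisfy $\sum_i\log(R/|z_i|)<\infty$ with multiplicity, and $\sup_{s<R}\int_0^{2\pi}\log^+\|\Psi(se^{i\theta})\|\,d\theta<\infty$.

### 3.2 General identifiability result

**Theorem 1.** Let (1) and Assumption 1 hold. Let $\mathcal N$ be the set of sequences $\Delta$ of real row vectors such that $\Delta$ and $\Delta\Psi$ both fade.

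**(a)** The compatible responses are exactly $\beta+\mathcal N$. Steerability is identifiable if and only if $\mathcal N=\{0\}$, and then every $\beta_j$ is identifiable.

**(b)** For $p=1$, steerability is identifiable if and only if $\Psi$ does not have bounded type.

**(c)** Suppose $\mathbb E[u_k\mid\mathcal F_0]=H\Lambda^ky+e_k$, where $(H,\Lambda)$ is an observable pair, $\mathbb E[yy^\top]$ is nonsingular, and $\sum_k\rho^{-k}\|e_k\|<\infty$. Suppose the eigenvalues $\lambda_1,\dots,\lambda_m$ of $\Lambda$ exceed $\rho$ in modulus. Then $\mathcal E=\{\Delta_0:\Delta\in\mathcal N,\ \|\Delta\|_\rho\le1\}$ is an ellipsoid, and
$$\frac{\operatorname{vol}\mathcal E}{\operatorname{vol}(\text{unit ball})}=\prod_{i=1}^m\frac{\rho}{|\lambda_i|}.$$

The proof is in Appendix A.1. Without data, the set in (c) would be the whole unit ball. Each mode that outlasts the consumer removes a fixed fraction of its volume, however weakly the mode enters the action. No finite number of modes removes all of it. By (b), a single branch point of $\Psi$ in $\mathbb D_R$ does.

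## 4 Estimation from finite samples

Identification by analytic continuation can be too unstable to permit polynomial rates. We show that polynomial rates are possible here, and we find the best exponent. Let $p=1$ and $\gamma_k=\mathbb E[u_ku_0]$.

**Definition 3 (Band of time scales).** Let $\rho\le\lambda_-<\lambda_+\le1$. A real sequence $\gamma$ has band $[\lambda_-,\lambda_+]$ if
$$(q\gamma)_k=\int\lambda^k\,d\nu(\lambda)+O(\rho^k)$$
for a real polynomial $q$ with $q(0)\ne0$ and a finite positive measure $\nu$ on $[\lambda_-,\lambda_+]$. We require constants $c,c'>0$ such that $\nu(I)\ge c|I|^{c'}$ for every subinterval $I$.

The polynomial allows finitely many additional modes and sign changes. Here are three examples.

1. *Long memory.* The autocovariance $(k+1)^{-s}$, $s>0$, is proportional to $\int_0^1\lambda^k(\log\frac1\lambda)^{s-1}d\lambda$. It has band $[\rho,1]$ for every $\rho$.

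2. *A projected update.* Before centering, let $u_t=\max(u_{t-1}+s_t,0)$. The private signals $s_t\in\{-1,0,1\}$ are independent, with $\mathbb P(s_t=\pm1)=p_\pm$, and they may also drive the baseline. Assume $0<p_+<p_-$ and $\sqrt{p_+}+\sqrt{p_-}\le1$. The transition matrix is the identity plus the generator of an M/M/1 queue, so the spectral formula of Morse (1955) gives
$$\gamma_k\propto\int_0^{\pi}\frac{\sin^2\theta}{g(\theta)^3}(1-g(\theta))^k\,d\theta,\qquad g(\theta)=p_++p_--2\sqrt{p_+p_-}\cos\theta .$$
There is a band whenever $\lambda_+=1-(\sqrt{p_-}-\sqrt{p_+})^2$ exceeds $\rho$.

3. *Feedback through hidden state.* In the running example, let the platform apply the filter $(1-\lambda z)^{-1/2}$, with $\rho<\lambda<1$, to a nondegenerate private signal $h^\top y_t$. If the loop is stable, $\gamma$ has band $[\rho,\lambda]$ (Appendix B).

**Definition 4 (Exponent of a band).** Let $\Sigma=[1/\lambda_+,1/\lambda_-]\subset\mathbb C$. Run planar Brownian motion from $0$ until it reaches $|z|=R$. A *trip* consists of reaching $\Sigma$ and then reaching $\mathbb T$. With $J$ the number of successive trips completed, set
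$$\omega=1-\mathbb E[2^{-J}]\in(0,1).$$

For a fixed interval $\Sigma$, recurrence gives $\omega\to1$ as $\rho\to0$. Always $\omega^*/2\le\omega\le\omega^*$, where $\omega^*=\mathbb P(J\ge1)$. When $\lambda_-=\rho$, the conformal radius of a slit disc gives
$$\omega^*=\frac{1}{\log(1/\rho)}\log\frac{(\lambda_++\rho)^2}{4\lambda_+\rho}.$$

**The estimator.** Let $\mathcal P(L)$ be the class of systems in which both norms in Assumption 1 are at most $L$ and $\mathbb Ex_0^4,\mathbb Eu_0^4\le L^4$. The auditor sees $n$ independent rollouts $(x_{1-K},u_{1-K},\dots,x_0,u_0,x_1)$, where $\log^2n\le K\le n^{o(1)}$.

Let $\hat c_k$ and $\hat\gamma_k$ be the sample means of $x_1u_{-k}$ and $u_0u_{-k}$. For a fixed $\alpha\in(0,1)$, put
$$\epsilon=L^2\sqrt{2K/(\alpha n)},\qquad \tau=\epsilon+\frac{L\epsilon+L^3\rho^K}{1-\rho}.$$
Let $I_n$ be the range of $\theta_0$ over all $\theta\in\mathbb R^K$ that satisfy
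$$|\theta_k|\le L\rho^k,\qquad\Big|\hat c_k-\sum_{j<K}\theta_j\hat\gamma_{|k-j|}\Big|\le L^2\rho^k+\tau\qquad(0\le k<K).\tag{2}$$
Each endpoint of $I_n$ is the value of a linear program.

**Theorem 2.** Let $\gamma$ be an autocovariance that has a band with exponent $\omega$. Let $\mathcal P(\gamma,L)\subset\mathcal P(L)$ be the systems whose actions have autocovariance $\gamma$.

**(a)** For every system in $\mathcal P(L)$, the interval $I_n$ contains $\beta_0$ on an event of probability at least $1-\alpha$. On the same event, uniformly over $\mathcal P(\gamma,L)$, its length is at most $n^{-\omega/2+o(1)}$.

**(b)** Suppose also that $\gamma$ is square summable, that its spectral density is bounded away from zero, and that $3\gamma_0^2\le L^4$. Then every estimator, even one that knows $\gamma$, has error at least $n^{-\omega/2-o(1)}$ with probability at least $1/2-o(1)$ on some system in $\mathcal P(\gamma,L)$.

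The minimax exponent therefore depends only on $\rho$ and the endpoints of the band. The interval attains it without knowing the band. The rate can be slow: for $\lambda_+=1$, we have $\omega^*\approx0.48$ at $\rho=0.1$ and $\omega^*\approx0.17$ at $\rho=0.5$. Part (b) shows that this cost is unavoidable over the class. Its hard instances are Gaussian, so a particular non-Gaussian platform may permit a faster rate.

Both parts follow from a deterministic statement.

**Proposition 1 (Sharp stability).** Let $\gamma$ have a band with exponent $\omega$. Write $k\wedge N=\min(k,N)$ and let $N\to\infty$.

**(i)** Uniformly over real $\Delta$ with $\|\Delta\|_\rho\le1$ and $|(\Delta\gamma)_k|\le\rho^{k\wedge N}$ for $0\le k\le N^{3/2}$, we have $|\Delta_0|\le\rho^{N(\omega-o(1))}$.

**(ii)** If $\gamma$ is square summable, there are real polynomials $\Delta$ with
$$\|\Delta\|_\rho\le1,\qquad\sum_{k\ge0}\rho^{-2(k\wedge N)}(\Delta\gamma)_k^2\le1,\qquad\Delta_0\ge\rho^{N(\omega+o(1))}.$$

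To see where $\omega$ comes from, suppose $\gamma(z)$ has a square-root branch point. Then $\Delta\gamma$ lives on a surface with two sheets, and the difference between the sheets determines $\Delta$. The data control only the unit disc on one sheet. The exponent is the probability that Brownian motion reaches that disc from the origin of the other sheet, and each visit to $\Sigma$ chooses a sheet by a fair coin. A general band has no such surface, so the proof uses the positivity of $\nu$ instead. See Appendices A.2–A.4.

## 5 Exploiting logged inputs in the nonlinear model

Now suppose that the platform acts only on logged quantities. Let $x_t\in\mathbb R^d$. View the history $Z_t=(x_{t-j},u_{t-j})_{j\ge0}$ as a point of the Hilbert space $\mathcal Z$ with squared norm $\sum_j\rho^{2j}(|x_{t-j}|^2+|u_{t-j}|^2)$. The process is stationary and square integrable, and
$$x_{t+1}=F(Z_t)+\xi_{t+1},\tag{3}$$
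where $\xi_{t+1}$ is standard Gaussian and independent of the past.

We assume that $F$ is *regular*, meaning continuously differentiable on $\mathcal Z$ with bounded derivative. Its partial derivatives then form fading sequences. This permits nonlinear interactions among all past actions and consumption.

The target is the marginal steerability $\partial F/\partial u_0$. When the current action enters through an additive term $g(u_0)$, this is the derivative of $g$. Call a regular scalar function $\Delta$ *invisible* if $\Delta(Z_0)=0$ almost surely. Since $F(Z_0)=\mathbb E[x_1\mid\mathcal F_0]$, two consumers explain the same logs exactly when their coordinates differ by invisible functions. The analogue of $\mathcal E$ is
$$\mathcal E(Z)=\text{closure of }\Big\{\tfrac{\partial\Delta}{\partial u_0}(Z):\ \Delta\text{ invisible},\ \sup_{\mathcal Z}\big\|(\partial\Delta/\partial u_{-j})_{j\ge0}\big\|_\rho\le1\Big\}.$$

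**Theorem 3.** Let (3) hold with an ergodic process and a platform $u_t=h(x_t)+r(u_{t-1})$. Assume that $h$ and $r$ are $C^1$, that $Dh$ has a bounded right inverse, and that $Dr$ and $(Dr)^{-1}$ are bounded. Let $\chi_1,\dots,\chi_p$ be the Lyapunov exponents of the matrices $Dr(u_t)$. Then $\mathcal E(Z_0)$ is almost surely a nondegenerate ellipsoid, and
$$\mathbb E\log\frac{\operatorname{vol}\mathcal E(Z_0)}{\operatorname{vol}(\text{unit ball})}=-\sum_{i=1}^p(\chi_i-\log\rho)^+ .$$

These platforms have the form studied by Cheng et al., with a uniform version of their rank condition. Once the Markov assumption is relaxed to fading memory, they never give point identification. What they do reveal is measured by their Lyapunov exponents. Richer memory restores point identification.

**Theorem 4.** Let (3) hold with $d=p=1$ and $u_t=\sum_{j\ge0}\pi_jx_{t-j}$, where $\pi$ is absolutely summable.

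**(a)** The marginal steerability is identifiable at almost every history if and only if $\pi(z)$ does not have bounded type.

**(b)** Let $\pi$ have a band with exponent $\omega$. Let $F$ and $\hat F$ be regular, with derivatives bounded by a fixed $L$. Then, uniformly as $\varepsilon\to0$,
$$\|\hat F(Z_0)-F(Z_0)\|\le\varepsilon\quad\Longrightarrow\quad\Big|\mathbb E\,\frac{\partial(\hat F-F)}{\partial u_0}(Z_0)\Big|\le\varepsilon^{\omega-o(1)}.$$
The exponent cannot be improved.

For example, suppose a platform weights past consumption by $(j+1)^{-s}$ with $s>1$. Then any model with fading memory that predicts the logs well also has nearly the right average steerability. This holds although every action is a deterministic function of the history. The proofs are in Appendices A.5 and A.6.

## A Proofs

### A.1 Proof of Theorem 1

**Part (a).** For a fading $\Delta$,
$$\mathbb E\Big[\sum_j\Delta_ju_{k-j}\,\Big|\,\mathcal F_0\Big]=(\Delta\Psi)_k+\sum_{i\ge1}\Delta_{k+i}u_{-i}.$$
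As a sequence in $k$, the last term has $\rho$-norm at most $\|u_0\|\,\|\Delta\|_\rho\sum_{i\ge1}\rho^i$. Hence $\beta+\Delta$ is compatible exactly when $\Delta\Psi$ fades. If $\Delta\in\mathcal N$ is nonzero, dividing it by a suitable power of $z$ gives an element of $\mathcal N$ with nonzero constant term.

**Part (b).** By Parseval's identity, the fading series form the Hardy space $H^2(\mathbb D_R)$. Suppose $\Delta\in\mathcal N$ and $\Delta_0\neq0$. Then $\Psi=(\Delta\Psi)/\Delta$ is meromorphic in $\mathbb D_R$. Jensen's formula for $\Delta$ gives the condition on the poles, and it bounds the circle means of $\log|\Delta|$ from below. The inequality
$$\log^+\|\Psi\|\le\log^+\|\Delta\Psi\|+\log^+|\Delta|-\log|\Delta|$$
then shows that $\Psi$ has bounded type.

Conversely, let $\Psi$ have bounded type, and let $\Theta$ be the Blaschke product on $\mathbb D_R$ that vanishes at its poles. The subharmonic function $\log^+\|\Theta\Psi\|$ has bounded circle means, so it has a harmonic majorant $\operatorname{Re}g$ with $g$ analytic. For $f=\Theta e^{-g}$, both $f$ and $f\Psi$ are bounded. Thus $f(z)\overline{f(\bar z)}$ is a nonzero element of $\mathcal N$.

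**Part (c).** By Young's inequality, $\Delta e$ fades whenever $\Delta$ does. So a fading $\Delta$ lies in $\mathcal N$ exactly when the sequence
$$\sum_{j\le k}\Delta_jH\Lambda^{k-j}=\Big(\sum_{j\ge0}\Delta_jH\Lambda^{-j}\Big)\Lambda^k-\sum_{i\ge1}\Delta_{k+i}H\Lambda^{-i}$$
fades. The last term fades because $\rho\Lambda^{-1}$ has spectral radius below one. For the same reason, the first term fades only if $\sum_j\Delta_jH\Lambda^{-j}=0$.

Let $W=\sum_{j\ge1}\rho^{2j}(H\Lambda^{-j})^\top H\Lambda^{-j}$, which is positive definite by observability. Given $\Delta_0$, the least value of $\|\Delta\|_\rho^2$ under this linear constraint is $\Delta_0(I+HW^{-1}H^\top)\Delta_0^\top$. Since $W+H^\top H=\rho^{-2}\Lambda^\top W\Lambda$,
$$\det(I+HW^{-1}H^\top)=\frac{\det(W+H^\top H)}{\det W}=\det(\Lambda/\rho)^2 .$$
The volume ratio is the inverse square root of this determinant. ∎

### A.2 Auxiliary results

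Let $\sigma$ be the image of $\nu$ under $\lambda\mapsto1/\lambda$, and put $\kappa_k=\int_\Sigma t^{-k}d\sigma(t)$. The measure $\sigma$ also has a power lower bound on subintervals. Write $\mathbb A=\{1\le|z|\le R\}$ and $\Omega=\mathbb D_R\setminus\Sigma$. The real-valued functions $f$, $\phi$ and $w$ below are symmetric under conjugation. Constants $C$ do not depend on $N$.

For continuous $f$ on $\overline{\mathbb D}_R$, define two continuous functions by solving Dirichlet problems.

- $\phi_f$ is harmonic inside $\mathbb A$, equals $(1+f)/2$ on $\mathbb T$, and vanishes on $|z|=R$.
- $\mathcal Tf$ is harmonic in $\Omega$, equals $\phi_f$ on $\Sigma$, and vanishes on $|z|=R$.

**Lemma 1.** The iterates $w_i=\mathcal T^i0$ converge uniformly to a function $w=\mathcal Tw$ with $0\le w\le1$ and $w(0)=\omega$. The function $w$ is superharmonic in $\mathbb D_R$. If $1\in\Sigma$, then $w(1)=1$.

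*Proof.* By the maximum principle, $\mathcal T$ contracts the supremum norm by a factor $1/2$ and preserves the bounds $0\le f\le1$. Moreover, $\mathcal Tf(z)$ is the expectation of $(1+f)/2$ at the end of the first trip from $z$, counting an unfinished trip as zero. Iterating gives $w(0)=\sum_{j\ge1}2^{-j}\,\mathbb P(J\ge j)=\omega$.

The difference $\phi_w-w$ vanishes on $\Sigma$ and on $|z|=R$, and it equals $(1-w)/2\ge0$ on $\mathbb T$. Hence $w\le\phi_w$ on $\mathbb A$, with equality on $\Sigma$. This gives the super-mean-value inequality at points of $\Sigma$ inside $\mathbb A$. If $1\in\Sigma$, then $w(1)=(1+w(1))/2$. So $w(1)=1=\max w$, and the inequality holds there too. Elsewhere $w$ is harmonic. ∎

**Lemma 2.** Let $\phi$ be continuous on $\mathbb A$ and harmonic inside, and let $\delta>0$. For large $N$ there is a real Laurent polynomial $V$, with exponents of size $O(N)$, such that $\rho^{N(\phi+\delta)}\le|V|\le\rho^{N(\phi-\delta)}$ on $\mathbb A$.

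*Proof.* Approximate the boundary values of $\phi\log\rho$ uniformly by cosine polynomials. Their harmonic extension is $c\log|z|+\operatorname{Re}P(z)$ for a real Laurent polynomial $P$. Let $g$ be a sufficiently accurate partial sum of the Laurent series of $e^P$ on $\mathbb A$. Take $V=z^{\lfloor cN\rfloor}g^N$. ∎

**Lemma 3.** Fix a continuous $f$ and $\delta>0$. For large $N$, every real polynomial $\Delta$ of degree at most $N^2$ with
$$\|\Delta\|_\rho\le1,\qquad\int\Delta^2R^{2N\phi_f}\,d\sigma\le R^{2N\delta}$$
satisfies $|\Delta|\le\rho^{N(\mathcal Tf-2\delta)}$ on $\overline{\mathbb D}_R$.

*Proof.* Split $\Sigma$ into finitely many intervals $I$ on which $\phi_f$ varies by at most $\delta/2$. Markov's polynomial inequality gives $\max_I|\Delta'|\le2N^4\max_I|\Delta|/|I|$. So $|\Delta|\ge\frac12\max_I|\Delta|$ on a subinterval of length $|I|/(4N^4)$, whose $\sigma$-mass is at least $N^{-C}$. It follows that $|\Delta|\le\rho^{N(\phi_f-2\delta)}$ on $\Sigma$ for large $N$. On $|z|=R$, Cauchy–Schwarz gives $|\Delta|\le N+1\le R^{2N\delta}$. Apply the maximum principle to $\log|\Delta|+N(\log R)\mathcal Tf$ in $\Omega$. ∎

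**Lemma 4.** Let $\delta>0$. For large $N$ there is a real polynomial $P$ of degree at most $N^2$ with $P(0)=\rho^{N\omega}$ and $|P|\le\rho^{N(w-\delta)}$ on $\overline{\mathbb D}_R$.

*Proof.* We use the one-variable theorem of Ohsawa and Takegoshi (1987). For a subharmonic $\varphi$ on a disc centered at $0$, it provides an analytic $g$ with $g(0)=e^{\varphi(0)/2}$ and $\int|g|^2e^{-\varphi}\,dA\le C$, where $C$ depends only on the disc.

Apply it on $\mathbb D_{R/\theta}$ to $\varphi(z)=2N(\log\rho)\,w(\theta z)$, with $\theta<1$ fixed and close to $1$. This function is subharmonic by Lemma 1. The mean-value inequality on small fixed discs gives $|g|\le C\rho^{N(w-\delta/2)}$ on $\overline{\mathbb D}_R$, and $|g|\le C$ on a slightly larger disc. Let $P$ be the Taylor polynomial of degree $N^2$ of $(g(z)+\overline{g(\bar z)})/2$. The truncation error on $\overline{\mathbb D}_R$ is $O(e^{-cN^2})$, which is negligible. ∎

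### A.3 Proof of Proposition 1

Rescaling $\Delta$ by a power of $N$ changes only the $o(1)$ terms. For $\|\Delta\|_\rho\le1$, Definition 3 gives
$$(q\Delta\gamma)_k=(\Delta\kappa)_k+O((k+1)\rho^k).$$
It therefore suffices to prove both parts with $\kappa$ in place of $\gamma$. In (ii) we then replace $\Delta$ by a multiple of $q\Delta$. Note that $\kappa$ is square summable if $\gamma$ is.

For a polynomial $\Delta$ with $\|\Delta\|_\rho\le1$ and any $k\in\mathbb Z$, define $M_k=\int\Delta(t)t^{-k}d\sigma$. Set $(\Delta\kappa)_k=0$ for $k<0$. Each term with $j>k$ contributes at most $\rho^jR^{j-k}\kappa_0$ to $|M_k|$. Hence
$$|M_k-(\Delta\kappa)_k|\le(1+\deg\Delta)\,\kappa_0\,\rho^k.\tag{4}$$

#### Part 1: Upper bound

Truncating $\Delta$ at degree $N$ preserves $\Delta_0$ and changes each $(\Delta\kappa)_k$ by $O(\rho^N)$. So assume $\deg\Delta\le N$. By (4), $|M_k|\le CN(\rho^k+\rho^N)$ for all integers $k\le N^{3/2}$.

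Let $G=\sum_kG_kz^{-k}$ be a Laurent polynomial with exponents of size $O(N)$. Cauchy's estimates give $|G_k|\rho^k\le\max_{|z|=R}|G|$ and $|G_k|\le\max_{\mathbb T}|G|$. Therefore
$$\Big|\int\Delta G\,d\sigma\Big|\le CN^2\Big(\max_{|z|=R}|G|+\rho^N\max_{\mathbb T}|G|\Big).\tag{5}$$

We show by induction on $i$ that, for every $\delta>0$ and all large $N$,
$$|\Delta|\le\rho^{N(w_i-\delta)}\quad\text{on }\overline{\mathbb D}_R.$$
For $i=0$ this follows from $|\Delta|\le\sqrt{N+1}$.

Assume it for $i$. Take $V$ from Lemma 2 with $\phi=-\phi_{w_i}$, and put $G=\Delta V^2$. On $|z|=R$ we have $|G|\le R^{3N\delta}$. On $\mathbb T$, where $2\phi_{w_i}=1+w_i$, we have $\rho^N|G|\le R^{3N\delta}$. Since $V$ is real on $\Sigma$ and $\sigma$ is positive, (5) yields
$$\int\Delta^2R^{2N\phi_{w_i}}d\sigma\le R^{2N\delta}\int\Delta^2V^2d\sigma\le R^{6N\delta}.$$
Lemma 3 gives $|\Delta|\le\rho^{N(w_{i+1}-6\delta)}$. This completes the induction because $\delta$ is arbitrary. Since $w_i(0)\to\omega$, part (i) follows.

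#### Part 2: Lower bound

Fix $\eta,\delta>0$, and take $V$ from Lemma 2 with $\phi=\phi_w$. Constants $C_\eta$ depend on neither $\delta$ nor $N$.

**An extremal polynomial.** Among real polynomials of degree at most $N^2$, let $\Delta$ maximize $\Delta(0)$ subject to
$$\|\Delta\|_\rho^2+\int\Delta^2V^{-2}d\sigma\le1.$$
Comparison with the polynomial of Lemma 4 gives the first bound below, and Lemma 3 gives the second:
$$\Delta(0)\ge\rho^{N(\omega+3\delta)},\qquad|\Delta|\le\rho^{N(w-2\delta)}\ \text{ on }\overline{\mathbb D}_R.\tag{6}$$
In the inner product that defines the constraint, $\Delta$ is orthogonal to every $Q$ of degree at most $N^2$ with $Q(0)=0$. For such $Q$, real or complex,
$$\Big|\int Q\,\Delta V^{-2}d\sigma\Big|\le\|Q\|_\rho.\tag{7}$$

**Its Cauchy transform.** Put $G_i=\int t^{-i}\Delta V^{-2}d\sigma$ for $i\in\mathbb Z$, and
$$G(z)=\int\frac{t}{t-z}\,\Delta(t)V(t)^{-2}\,d\sigma(t).$$
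This function is analytic off $\Sigma$ and equals $\sum_{i\ge0}G_iz^i$ in the unit disc.

For $z\in\Omega$, apply (7) to $Q(t)=t(\Delta(t)-\Delta(z))/(t-z)$. Its coefficient of $t^i$, for $i\ge1$, is $\sum_{j\ge i}\Delta_jz^{j-i}$, of modulus at most $N^2\rho^i$. So $\|Q\|_\rho\le N^3$. Using $\int\Delta^2V^{-2}d\sigma\le1$, we obtain
$$|\Delta(z)G(z)|\le R/\operatorname{dist}(z,\Sigma)+N^3.\tag{8}$$

**Bounding $G$ on the circle.** By (6), the function
$$\psi=\frac{\log|\Delta|}{N\log R}+w-2\delta$$
is subharmonic and nonpositive on the connected set $\Omega$, and $\psi(0)\ge-5\delta$. Nonpositive subharmonic functions with value at least $-1$ at a fixed point form a bounded set in $L^1_{\rm loc}$ (Hörmander, 1983, Theorem 4.1.9). Hence $\int_E|\psi|\,dA\le C_E\delta$ for each compact $E\subset\Omega$, with $C_E$ depending only on $E$ and $\Omega$.

If $1\in\Sigma$, let $O\subset\mathbb T$ be an open arc around $1$ on which $w\ge1-\eta$. Otherwise let $O$ be empty. Around the points of $\mathbb T\setminus O$, take discs of a fixed radius on which $w$ varies by at most $\eta$ and whose union is relatively compact in $\Omega$. Averaging the subharmonic function $\log|G|$ over these discs and using (8) gives
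$$|G|\le R^{N(w+\eta+C_\eta\delta)}\quad\text{on }\mathbb T\setminus O.$$

To handle $O$, note that $|\Delta|V^{-2}\le R^{N(1+4\delta)}$ on $\Sigma$ by (6). So $|G_i|\le R^{N(1+4\delta)}\kappa_i$ for $i\ge0$, and $\|G\|_{L^2(\mathbb T)}\le CR^{N(1+4\delta)}$. On all of $\mathbb T$ we have $|V|^2\le\rho^{N(1+w-2\delta)}$. Combining the bounds on $O$ and on its complement,
$$\|V^2G\|_{L^2(\mathbb T)}\le\rho^{N(1-\eta-C_\eta\delta)}.\tag{9}$$

**Concluding argument.** Write $V^2=\sum_l\upsilon_lz^l$. For $k\ge0$ we have $M_k=\sum_l\upsilon_lG_{k-l}$. The terms with $l\le k$ sum to the $k$th Fourier coefficient of $V^2G$ on $\mathbb T$.

There are $O(N)$ terms with $l>k$. For these, Cauchy's estimate gives $|\upsilon_l|\le\rho^lR^{2N\delta}$, and (7) gives $|G_{k-l}|\le\rho^{k-l}$. With (4),
$$(\Delta\kappa)_k=\widehat{V^2G}(k)+O(N^2R^{2N\delta}\rho^k).$$
Parseval's identity and (9) now give, for large $N$,
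$$\sum_{k\ge0}\rho^{-2(k\wedge N)}(\Delta\kappa)_k^2\le R^{2N(\eta+C_\eta\delta)}.$$
Divide $\Delta$ by $R^{N(\eta+C_\eta\delta)}$. Choose $\eta$ small and then $\delta$ small. The first bound in (6) proves (ii). ∎

### A.4 Proof of Theorem 2

**Part (a).** Each of the $2K$ sample means has variance at most $L^4/n$. By Chebyshev's inequality, all are within $\epsilon$ of their expectations with probability at least $1-\alpha$. Work on this event. By (1) and stationarity,
$$\Big|\mathbb E[x_1u_{-k}]-\sum_j\beta_j\gamma_{|k-j|}\Big|=\big|\mathbb E\big[u_0\,\mathbb E[v_{k+1}\mid\mathcal F_0]\big]\big|\le L^2\rho^k.$$
Since $|\beta_j|\le L\rho^j$ and $|\gamma_k|\le L^2$, the choice of $\tau$ makes $(\beta_j)_{j<K}$ feasible in (2). This proves coverage.

Let $\theta$ be feasible and put $\Delta=\theta-(\beta_j)_{j<K}$. Then $|\Delta_j|\le2L\rho^j$, and
$$\Big|\sum_j\Delta_j\gamma_{|k-j|}\Big|\le2L^2\rho^k+4\tau\qquad(k<K).$$
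The terms with $j>k$ contribute $O(\rho^k)$, so $|(\Delta\gamma)_k|\le C(\rho^k+\tau)$. Take $N=\lfloor\log\tau/\log\rho\rfloor$. Then $\rho^N=n^{-1/2+o(1)}$, and $K>N^{3/2}$ for large $n$. Proposition 1(i), applied to $\Delta/(CK)$ with a larger $C$, gives $|\Delta_0|\le n^{-\omega/2+o(1)}$.

**Part (b).** Let the platform copy a hidden Gaussian signal $s$ with autocovariance $\gamma$, so that $u=s$. Let $\zeta_t$ be independent $N(0,L^2/4)$ variables, independent of $s$. The first system has $\beta=0$ and $x=v=\zeta$. It belongs to $\mathcal P(\gamma,L)$.

For the second system, let $N$ be the least integer with $\rho^{2N}\le1/(nK)$. Take $\beta=\Delta/N$, with $\Delta$ from Proposition 1(ii). Put $y_{t+1}=\sum_j\beta_js_{t-j}$ and $e_k=\mathbb E[y_1s_{-k}]$. Then $e_k=(\beta\gamma)_k+O(\rho^k/N)$, so
$$\sum_{k\ge0}\rho^{-2(k\wedge N)}e_k^2\le C/N.\tag{10}$$

The spectral lower bound gives $\|\sum_ka_ks_{-k}\|^2\ge c\sum_ka_k^2$. By the Riesz representation theorem, for each square-summable $g$ there is a unique $Y$ in the closed span of $s_0,s_{-1},\dots$ with $\mathbb E[Ys_{-k}]=g_k$ for all $k\ge0$. It satisfies
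$$\|Y\|^2\le c^{-1}\sum_kg_k^2.\tag{11}$$
Let $Y_1$ be this element for $g_k=e_k\mathbf 1\{k>N\}$, and let $Y_t$ be its time shifts. Set $v=\zeta+Y-y$, so that $x=\zeta+Y$.

Here $\mathcal F_0=\sigma(\zeta_t,s_t:t\le0)$. By Gaussianity, $\mathbb E[v_{k+1}\mid\mathcal F_0]$ lies in the closed span of $s_0,s_{-1},\dots$. Its covariance with $s_{-j}$ is $-e_{k+j}\mathbf 1\{k+j\le N\}$. By (10) and (11),
$$\sum_k\rho^{-2k}\|\mathbb E[v_{k+1}\mid\mathcal F_0]\|^2\le C\sum_{i\le N}\rho^{-2i}e_i^2\le C/N,\qquad\|Y_1\|^2\le C\rho^{2N}/N.$$
So the second system belongs to $\mathcal P(\gamma,L)$ for large $n$.

Even if the whole signal is revealed, the Kullback–Leibler divergence between the two samples is at most $2n(K+1)\|Y_1\|^2/L^2=O(1/N)$. By Pinsker's inequality their total variation distance tends to zero. The two values of $\beta_0$ differ by at least $\rho^{N(\omega+o(1))}/N=n^{-\omega/2-o(1)}$. Le Cam's two-point argument finishes the proof. ∎

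### A.5 Proof of Theorem 3

Put $D_t=Dr(u_{t-1})$ and $\Phi_j=D_0D_{-1}\cdots D_{-j+1}$, with $\Phi_0=I$. Define
$$A_j=\rho^j\Phi_j^{-1},\qquad W_N=\sum_{j=1}^NA_j^\top A_j,\qquad Q_N=I+W_N^{-1}.$$
The matrices $Q_N$ are uniformly bounded and decrease to a limit $Q\succeq I$. We first show that $\mathcal E(Z_0)=\{b_0:b_0Qb_0^\top\le1\}$.

**Part 1: Constraints on invisible functions.** The shocks have full support. So the support of the law of $Z_0$ is preserved by appending any consumption value together with the resulting action. Almost surely, every $Z_{-k}$ lies in this support, and every invisible $\Delta$ vanishes on it. We may therefore vary $x_{-k}$, recompute the later actions, and differentiate.

Let $a_k=\partial\Delta/\partial x_{-k}$ and $b_k=\partial\Delta/\partial u_{-k}$, evaluated at $Z_0$. The chain rule gives
$$a_k+c_kDh(x_{-k})=0,\qquad\text{where } c_0=b_0,\quad c_k=c_{k-1}D_{-k+1}+b_k.\tag{12}$$
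Since $a$ fades and $Dh$ has a bounded right inverse, $c$ fades. The linear map $c\mapsto b$ is bounded in $\|\cdot\|_\rho$. Hence $b$ is the limit of the sequences obtained by truncating $c$.

The sequences $b$ that come from a $c$ supported on $\{0,\dots,N-1\}$ are exactly those supported on $\{0,\dots,N\}$ with $\sum_{j\le N}b_j\Phi_j^{-1}=0$. Given $b_0$, their least squared norm is $b_0Q_Nb_0^\top$. Letting $N\to\infty$ gives $b_0Qb_0^\top\le\|b\|_\rho^2\le1$.

**Part 2: Sharpness.** Suppose $b_0Qb_0^\top<1$. Choose a finitely supported $c$ with $c_0=b_0$ whose associated $b$ has $\|b\|_\rho<1$. The function
$$\ell(Z')=\sum_kc_k\big(u'_{-k}-h(x'_{-k})-r(u'_{-k-1})\big)$$
vanishes on all histories generated by the platform, and its action gradient at $Z_0$ is $b$.

Let $\psi$ be a smooth cutoff in the finitely many coordinates involved, with values in $[0,1]$ and equal to $1$ near $Z_0$. Choose its support compact and small enough that the action gradient of $\ell$ has norm below $1$ there. For small $\varepsilon$, the function $\Delta=\psi\,\varepsilon\tanh(\ell/\varepsilon)$ is regular and invisible, and its action gradient has norm at most $1$ everywhere. Its derivative in $u_0$ at $Z_0$ is $b_0$.

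**Part 3: The volume.** Let a prime denote a shift one step into the past. Then $W_N=\rho^2D_0^{-\top}(I+W'_{N-1})D_0^{-1}$, so
$$\log\det Q_N=\log\det(I+W_N)-\log\det(I+W'_{N-1})+2\log|\det(D_0/\rho)|.$$
Take expectations and average over $N$. With $\mu_i=\log\rho-\chi_i$, stationarity gives
$$\mathbb E\log\det Q=\lim_N\tfrac1N\,\mathbb E\log\det(I+W_N)-2\sum_i\mu_i .$$

By the theorem of Oseledets (1968), the singular values of $A_j$ almost surely have exponential growth rates $\mu_i$. There is also an orthonormal basis $(e_i)$ with $\frac1j\log|A_je_i|\to\mu_i$. Monotonicity and Hadamard's inequality give
$$\det(I+A_N^\top A_N)\le\det(I+W_N)\le\prod_i\Big(1+\sum_{j=1}^N|A_je_i|^2\Big).$$
Both bounds have growth rate $2\sum_i\mu_i^+$. By bounded convergence,
$$\mathbb E\log\det Q=2\sum_i(\mu_i^+-\mu_i)=2\sum_i(\chi_i-\log\rho)^+ .$$
The logarithm of the volume ratio is $-\frac12\log\det Q$. ∎

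### A.6 Proof of Theorem 4

Given $\mathcal F_{-k-1}$, the variables $x_{-k},\dots,x_0$ have a positive density proportional to
$$\exp\Big(-\tfrac12\sum_{t=-k}^0(x_t-F(Z_{t-1}))^2\Big),$$
and $Z_0$ is an affine function of them. For a regular $\Delta$, with $a$ and $b$ as in Appendix A.5, the total derivative of $\Delta(Z_0)$ in $x_{-k}$ is $a_k+(b\pi)_k$.

**Part (a).** If $\Delta$ is invisible, continuity and positivity of the density imply $a+b\pi=0$ almost surely. So $b$ and $b\pi$ both fade. If $\pi$ does not have bounded type, the proof of Theorem 1(b) shows that $b=0$.

If $\pi$ has bounded type, the same proof provides real fading sequences with $a+b\pi=0$ and $b_0\ne0$. The linear function $\sum_k(a_kx_{-k}+b_ku_{-k})$ is then invisible, and it changes the marginal steerability at every history.

**Part (b).** Let $\Delta=\hat F-F$. The logarithmic derivative of the conditional density in $x_{-k}$ is a sum of $k+1$ shocks with uniformly bounded coefficients. Its $L^2$ norm is at most $C(k+1)$. Integrate by parts in $x_{-k}$. There are no boundary terms, because $\Delta$ is Lipschitz and the density has Gaussian tails. With $\bar a=\mathbb Ea$ and $\bar b=\mathbb Eb$, Cauchy–Schwarz gives
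$$|\bar a_k+(\bar b\pi)_k|\le C(k+1)\varepsilon,\qquad\|\bar a\|_\rho,\ \|\bar b\|_\rho\le2L.$$
Take $N=\lfloor\log\varepsilon/\log\rho\rfloor$. Proposition 1(i), applied to $\bar b/N^2$, yields $|\bar b_0|\le\varepsilon^{\omega-o(1)}$.

For sharpness, let $F=0$. Take the polynomial $\Delta$ from Proposition 1(ii) for the sequence $\pi$, and set
$$\hat F(Z)=\sum_j\Delta_ju_{-j}-\sum_{k\le N}(\Delta\pi)_kx_{-k}.$$
Its derivative has norm at most $\sqrt2$, and $\hat F(Z_0)=\sum_{k>N}(\Delta\pi)_k\xi_{-k}$ has norm at most $\rho^N$. Its marginal steerability is $\Delta_0\ge\rho^{N(\omega+o(1))}$. Rescaling by a constant completes the proof. ∎
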